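\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\alpha}
\newcommand{\T}{\theta}
\newcommand{\ep}{\epsilon}
\newcommand{\pa}{\partial}
\newcommand{\F}{\mathcal F}

\title{Parameter changes that a robust test cannot detect:\\ the density power divergence and the stationarity boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the density power divergence based test of Song and Kang detects the change of a GARCH$(p,q)$ process from a stationary regime to an explosive one. It does not. For every positive tuning parameter, the statistic converges to its null distribution under this alternative. The same is true for every separable Bregman divergence whose score and score derivative are bounded. On the stationarity boundary, the limit is a functional of a Brownian bridge with a random drift, and the limiting power is below one. In ARCH$(p)$ models the test is consistent if and only if the new regime is strictly stationary, whereas the score test is always consistent. Finally, we apply the divergence to the logarithms of the squared observations and obtain a test with a bounded loss and the same critical values that is consistent in all three regimes.
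\end{abstract}

\section{Introduction}

A large price movement may be an isolated accident, or it may be the first day of a turbulent period. A robust test for parameter change should ignore the former and report the latter. Song and Kang (2021) built such a test from the density power (DP) divergence of Basu et al. (1998). They put the gradient of the DP objective function in place of the likelihood score in the tests of Horv\'ath and Parzen (1994) and Berkes et al. (2004). For GARCH models, with the estimator of Lee and Song (2009), they derived the limiting null distribution and examined the power by simulation.

The construction has since been carried over to count series by Kang and Song (2020) and to sequential monitoring by Song (2021). The latter paper proves consistency when the new regime is stationary and the mean gradient does not vanish. Song (2025) proposes consistent tests based on truncated residuals, again in a stationary framework. Likelihood methods, on the other hand, are known to work without stationarity; see Jensen and Rahbek (2004) and Francq and Zako\"ian (2012). The detection of explosive volatility has become a subject in its own right; see Richter et al. (2023), Horv\'ath et al. (2024) and Horv\'ath and Wang (2025). In particular, Horv\'ath et al. (2024) show that the quasi-likelihood score detects the onset of an explosive GARCH$(1,1)$ regime. Their theory excludes the boundary between the regimes.

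We ask whether the robust test keeps this ability. One would expect so, because the test reduces to the score test as its tuning parameter $\A$ tends to zero, and an explosion is the most conspicuous change that the model allows. The answer is negative. Let $\gamma_1$ be the Lyapunov exponent after the change. For GARCH models of any order and any $\A>0$, we prove the following.
\begin{itemize}
\item If $\gamma_1>0$, the power converges to the significance level. This holds for all separable Bregman divergences with bounded score and score derivative.
\item If $\gamma_1=0$, the power converges to a number below one. We find the limiting distribution throughout a window of width $n^{-1/2}$ across the boundary.
\item If $\gamma_1<0$, every sufficiently small fixed change is detected. In ARCH models every such change is detected, whatever its size.
\end{itemize}
We also give a test, based on the same divergence, that is consistent in all three cases.

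The cause of the failure is that the DP divergence downweights an observation whose fitted density is small. The density is small at an outlier, but it is also small at every observation when the fitted volatility is large. Nonmonotonic power is familiar in change point analysis, where it typically comes from estimated nuisance parameters such as the variance (Vogelsang, 1999). Here the variance estimate is not inflated, and it is the signal that disappears. To our knowledge, the power of divergence based tests against nonstationary regimes has not been studied before.

Section 2 states the results on power, and Section 3 introduces the new test. Examples follow in Section 4 and open points in Section 5. All proofs are collected in the Appendix.

\section{DP divergence based test under a parameter change}

Let $\{\ep_t\}$ be i.i.d. $N(0,1)$. The GARCH$(p,q)$ model with $p\ge1$ and $q\ge0$ is
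\begin{equation}\label{garch}
X_t=\sigma_t\ep_t,\qquad \sigma_t^2=\omega+\sum_{i=1}^pa_iX_{t-i}^2+\sum_{j=1}^qb_j\sigma_{t-j}^2 .
\end{equation}
Write $\T=(\omega,a_1,\dots,a_p,b_1,\dots,b_q)'$ and $D=p+q+1$. The top Lyapunov exponent $\gamma(\T)$ is the exponential growth rate of $\sigma_t^2$ when $\omega$ is replaced by zero. A strictly stationary solution exists if and only if $\gamma(\T)<0$ (Bougerol and Picard, 1992).

We observe $X_1,\dots,X_n$. With $0<\tau<1$ and $k=[n\tau]$, the hypotheses are
\[
H_0:\ \T=\T_0\text{ for all }t,\qquad
H_1:\ \T=\T_0\text{ for }t\le k\ \text{ and }\ \T=\T_1\ne\T_0\text{ for }t>k.
\]
Under $H_1$ the recursion \eqref{garch} continues from its values at time $k$. Put $\gamma_1=\gamma(\T_1)$, $\mathcal A_\T(z)=\sum a_iz^i$ and $\mathcal B_\T(z)=1-\sum b_jz^j$. We assume the following.
\begin{enumerate}
\item[\bf A1.] $\Theta$ is a compact subset of $\{\T\in(0,\infty)^D:\sum b_j<1\}$, and $\T_0,\T_1$ are interior points of $\Theta$.
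\item[\bf A2.] $\gamma(\T_0)<0$, and the process is the stationary solution until the change.
\item[\bf A3.] $\mathcal A_\T$ and $\mathcal B_\T$ have no common root for $\T=\T_0,\T_1$.
\end{enumerate}

Let $f_v$ be the $N(0,v)$ density, and let $\phi$ be continuous and strictly convex on $[0,\infty)$ with $\phi(0)=0$. The separable Bregman divergence
\[
d_\phi(g,f)=\int\{\phi(g)-\phi(f)-\phi'(f)(g-f)\}
\]
can be minimized without estimating $g$ (cf. Jana and Basu, 2019), through the loss
\[
l(x,v)=\int\{f_v\phi'(f_v)-\phi(f_v)\}-\phi'(f_v(x)).
\]
Its derivative gives the likelihood score the weight $w(f_v(x))$, where $w(y)=y\phi''(y)$. The DP divergence has $\phi(y)=y^{1+\A}/\A$ and $w(y)=(1+\A)y^\A$, so that
\[
l(x,v)=(2\pi v)^{-\A/2}\Big\{\frac1{\sqrt{1+\A}}-\Big(1+\frac1\A\Big)e^{-\A x^2/(2v)}\Big\}.
\]
The case $\A=0$ means $l=-\log f_v(x)$. Our robustness condition is the following.
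\begin{enumerate}
\item[\bf B.] $w$ is positive and continuously differentiable on $(0,\infty)$. As $y\downarrow0$, $w(y)=O(|\log y|^{-1})$ and $yw'(y)=O(|\log y|^{-2})$.
\end{enumerate}
The two growth conditions say exactly that $\pa_vl$ and $\pa_v^2l$ are bounded in $x$; see \eqref{G} below. They hold for the DP divergence with any $\A>0$.

Let $\tilde v_t(\T)$ be the variance computed from the data by the recursion \eqref{garch}, with fixed nonnegative initial values. Put $\tilde l_t(\T)=l(X_t,\tilde v_t(\T))$ and $\tilde\psi_t=\pa_\T\tilde l_t$, and let $\hat\T_n$ minimize $\sum_{t\le n}\tilde l_t$ over $\Theta$. The test statistic is
\[
T_n=\max_{1\le j\le n}\hat S_j'\hat V_n^{-1}\hat S_j,\qquad
\hat S_j=\sum_{t=1}^j\tilde\psi_t(\hat\T_n),\qquad
\hat V_n=\sum_{t=1}^n\tilde\psi_t(\hat\T_n)\tilde\psi_t(\hat\T_n)',
\]
with the Moore--Penrose inverse if necessary. For the DP divergence we write $T_n^\A$. This is the statistic of Song and Kang (2021). They proved that under $H_0$ it converges in distribution to $\sup_{0\le s\le1}\|B_D^o(s)\|^2$, where $B_D^o$ is a standard $D$-dimensional Brownian bridge. The test of level $\lambda\in(0,1)$ rejects when the statistic exceeds the upper $\lambda$-quantile $x_\lambda$ of this law.

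Our first result says that the observations from an explosive regime are asymptotically discarded.

\begin{theorem}\label{T1}
Assume {\bf A1}--{\bf A3} and {\bf B}, and let $T_k$ be the statistic computed from $X_1,\dots,X_k$ alone. Under $H_1$ with $\gamma_1>0$,
\[
T_n-T_k\stackrel P\longrightarrow0\qquad\text{and}\qquad
T_n\stackrel d\longrightarrow\sup_{0\le s\le1}\|B_D^o(s)\|^2 .
\]
In particular, $P(T_n^\A>x_\lambda)\to\lambda$ for every $\A>0$.
\end{theorem}

When $\gamma_1=0$, the number of times at which the volatility is moderate has order $\sqrt n$. The evidence collected at these times has the same order as the noise in the first $k$ observations, and both appear in the limit. For $h\in\mathbb R$, let $\T_{1,n}(h)$ be obtained from $\T_1$ by multiplying $\omega,a_1,\dots,a_p$ by $1+h/\sqrt n$.

\begin{theorem}\label{T2}
Assume {\bf A1}--{\bf A3}, $\A>0$ and $\gamma_1=0$. Then $\gamma(\T_{1,n}(h))$ has the sign of $h$. There are constants $\varsigma,\kappa>0$, depending only on $\T_1$, and a vector $\Delta=\Delta(\A,\T_0,\T_1)\in\mathbb R^D$ with the following properties.
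\begin{enumerate}
\item[(i)] If the parameter changes from $\T_0$ to $\T_{1,n}(h)$, then
\[
T_n^\A\stackrel d\longrightarrow\sup_{0\le s\le1}\|B_D^o(s)-s\Lambda_h\Delta\|^2,\qquad
\Lambda_h=\frac1{\sqrt\tau}\sup_{0\le t\le1-\tau}\{\varsigma W(t)-h\kappa t\},
\]
where $W$ is a standard Brownian motion independent of $B_D^o$.
\item[(ii)] The power converges to a number $\Pi(h)\in[\lambda,1)$. If $\Delta\ne0$, then $\Pi(h)>\lambda$, and $\Pi$ is nonincreasing with $\Pi(-\infty)=1$ and $\Pi(+\infty)=\lambda$.
\item[(iii)] $\Delta\ne0$ whenever $b_1,\dots,b_q$ do not change, and hence always when $q=0$.
\end{enumerate}
\end{theorem}

The fixed critical alternative is the case $h=0$. The case $h<0$ shows that the test is not uniformly consistent even over stationary alternatives that stay away from $\T_0$. The next result gives the positive side.

\begin{theorem}\label{T3}
Assume {\bf A1}--{\bf A3} and $H_1$.
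\begin{enumerate}
\item[(i)] Let $\A>0$ and $\gamma_1<0$. If $q=0$, or if $\T_1$ is sufficiently close to $\T_0$, then $T_n^\A\stackrel P\to\infty$.
\item[(ii)] If $q=0$, then $T_n^0\stackrel P\to\infty$ whatever the sign of $\gamma_1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C1}
In an ARCH$(p)$ model satisfying {\bf A1}--{\bf A2}, the test with any $\A>0$ is consistent against $\T_1$ if and only if $\gamma(\T_1)<0$. The test with $\A=0$ is consistent against every $\T_1$.
\end{corollary}

\begin{remark}
In Theorem \ref{T1}, $\hat\T_n$ remains $\sqrt n$-consistent for $\T_0$, even if most of the sample comes from $\T_1$. The index attaining the maximum in $T_n$ precedes $k$ with probability tending to one. Both facts follow from Lemma \ref{Lexp}. Since $T_n^\A-T_k^\A\to0$ for each $\A>0$, trying finitely many positive values of $\A$ does not help.
\end{remark}

\begin{remark}
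Song and Kang (2021) allow $\Theta$ to contain points with some $a_i$ or $b_j$ equal to zero. For the DP divergence, Theorems \ref{T1} and \ref{T2} remain true for such $\Theta$. Indeed, the loss is bounded and $\inf_\T\tilde l_t(\T)\ge-C(1+X_t^2)^{-\A/2}$, while $\tilde l_t(\T_0)\le C(1+X_{t-1}^2)^{-\A/2}$. By \eqref{neg} and Lemma \ref{Locc}, the sums of these bounds over $t>k$ are $o_P(n)$. Hence $\hat\T_n\to\T_0$ in probability, and the rest of the proof is local.
\end{remark}

\begin{remark}
The proof of Theorem \ref{T1} is unchanged if the innovations after time $k$ are i.i.d. with a bounded density and a finite sixth moment, and $\gamma_1$ is computed under their law. This covers innovation outliers of the type simulated by Song and Kang (2021) that set in at the change.
\end{remark}

\section{DP divergence based test on the logarithmic scale}

By Theorem \ref{T1}, no other choice of $\phi$ satisfying {\bf B} restores the power. We therefore change the scale on which densities are compared. For $\log X_t^2$ the log-variance is a location parameter, so the height of the fitted density does not depend on it. Up to a positive affine transformation, the DP loss for the observation $\log x^2$ is
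\[
l^\circ(x,v)=-\frac1\A\big(ze^{-z}\big)^{\A/2},\qquad z=x^2/v,\quad\A>0.
\]
This loss is bounded, and its score tends to zero as $|x|\to\infty$. Robust estimation of GARCH models from log-squared returns is due to Muler and Yohai (2008).

A score-type test also needs a mean gradient to be nonzero. We avoid that condition by comparing minimized losses, in the manner of the weighted likelihood ratio tests in Cs\"org\H o and Horv\'ath (1997). Let
\[
Q_{i,j}=\min_{\T\in\Theta}\sum_{t=i}^jl^\circ(X_t,\tilde v_t(\T)),\qquad
I_\A=\frac1{\sqrt{2\pi}}\,\Gamma\Big(\frac{1+\A}2\Big)\Big(\frac{1+\A}2\Big)^{-(3+\A)/2},
\]
where $\tilde v_t$ is always computed from time $1$. Define
\[
T_n^\circ=\frac{2I_\A}{I_{2\A}}\max_{1\le j<n}\frac{j(n-j)}{n^2}\big(Q_{1,n}-Q_{1,j}-Q_{j+1,n}\big).
\]

\begin{theorem}\label{T4}
Assume {\bf A1}--{\bf A3} and $\A>0$. Under $H_0$, $T_n^\circ\stackrel d\to\sup_{0\le s\le1}\|B_D^o(s)\|^2$. Under $H_1$, $T_n^\circ\stackrel P\to\infty$ for every $\T_1\ne\T_0$, whatever the sign of $\gamma_1$.
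\end{theorem}

\begin{remark}
On the logarithmic scale, the covariance matrix of the score is a known multiple of the expected Hessian. This is why no matrix has to be estimated. The cost is one minimization for each subsample.
\end{remark}

\section{Examples}

For GARCH$(1,1)$, $\gamma(\T)=E\log(a_1\ep_t^2+b_1)$. On the boundary, the constants of Theorem \ref{T2} are
\[
\varsigma^2=\operatorname{Var}\log(a_1\ep_t^2+b_1),\qquad
\kappa=E\frac{a_1\ep_t^2}{a_1\ep_t^2+b_1}.
\]
For ARCH$(1)$ they are $\pi^2/2$ and $1$. By Corollary \ref{C1}, the robust test is then consistent exactly when the new value of $a_1$ is below $\exp(-E\log\ep_t^2)\approx3.56$.

In persistent models the boundary is much nearer. Song and Kang (2021, Table 3 of the arXiv version) start from $(\omega,a_1,b_1)=(0.5,0.15,0.8)$ and lower $b_1$ to $0.7$. They report power $0.880$ at the $5\%$ level for $\A=0.2$ and $n=1500$. Suppose instead that $b_1$ rises to $0.9$. With $x=0.15\ep_t^2-0.1\ge-0.1$, Taylor's theorem gives
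\[
\gamma_1=E\log(1+x)\ge Ex-\frac{Ex^2}{2(0.9)^2}=0.05-\frac{0.0475}{1.62}>0.02 .
\]
Thus the power of $T_n^\A$ against this change tends to $0.05$ for every $\A>0$, while that of $T_n^\circ$ tends to one.

These are limiting statements, and we report no simulations. When $\A\gamma_1$ is small, the weights decay slowly and $T_n^\A$ may still have substantial power in moderate samples. Theorem \ref{T1} shows that any such power is lost as the sample grows.

\section{Concluding remark}

Weighting by the fitted density protects a test against outliers, but it also removes an explosive regime from the data. On the stationarity boundary the loss of power is partial. The logarithmic scale keeps a bounded loss without this side effect.

Two points remain open when $q\ge1$. We have not shown that $T_n^\A$ detects every large change between stationary regimes, nor that $\Delta\ne0$ when the $b_j$ change. Neither point affects the inconsistency for $\gamma_1\ge0$. Also, like the result of Song and Kang (2021), the null limit in Theorem \ref{T4} is proved for the uncontaminated Gaussian model.

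\section{Appendix}

Below, $C$ and $c$ are positive constants that do not depend on $n$ or $t$, and $\F_t=\sigma(\ep_i:i\le t)$. Suprema over $\T$ are taken on the convex hull of $\Theta$. Note that the law of $\{X_{k+t}\}_{t\in\mathbb Z}$ does not depend on $n$. We use two standard facts about stationary GARCH processes.
\begin{itemize}
\item If $\gamma(\T)<0$, then for small $\delta>0$ we have $E|X_t|^{2\delta}<\infty$, and the $\delta$th moments of the associated matrix products decay geometrically (Berkes et al., 2003, Lemma 2.3 and its proof).
\item Under {\bf A1}--{\bf A3}, the variance computed from the infinite past at $\T$ equals the true variance a.s. only if $\T=\T_0$. Its $D$ partial derivatives at $\T_0$ are linearly independent (Francq and Zako\"ian, 2004, proofs of Theorems 2.1 and 2.2).
\end{itemize}
We begin with the loss. Put $G_i(x,v)=(v\pa_v)^il(x,v)$ and $z=x^2/v$.

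\begin{lemma}\label{Lloss}
Under {\bf B}, $EG_1(\sqrt v\ep_t,v)=0$ and $EG_2(\sqrt v\ep_t,v)>0$. For $v$ bounded away from zero,
\[
|G_1|+|G_2|\le C\min\Big\{1,\frac{1+z}{\log(e+v)}\Big\}.
\]
For the DP divergence, $|G_1|+|G_2|\le Cv^{-\A/2}$ and $EG_1(\sigma\ep_t,v)=v^{-\A/2}F(\sigma^2/v)$, where $F$ is continuous and $F(r)(1-r)>0$ for $r\ne1$.
\end{lemma}

\begin{proof}
Let $w_1(y)=yw'(y)$, $f=f_v(x)$ and $f^*=f_v(\sqrt v\ep_t)$. Since $v\pa_vf=f(z-1)/2$,
\begin{equation}\label{G}
\begin{split}
G_1&=\tfrac12E[w(f^*)(\ep_t^2-1)]-\tfrac12w(f)(z-1),\\
G_2&=-\tfrac14E[w_1(f^*)(\ep_t^2-1)]-\tfrac14w_1(f)(z-1)^2+\tfrac12w(f)z.
\end{split}
\end{equation}
Here $f$ is bounded and $1+|\log f|\ge c\{\log(e+v)+z\}$, which gives the general bound. The DP bound follows from $f^\A=(2\pi v)^{-\A/2}e^{-\A z/2}$. Clearly $\int G_1f_v=0$, and differentiating this identity gives $EG_2=\frac14E[w(f^*)(\ep_t^2-1)^2]>0$. For the DP divergence, $F(r)$ is a positive multiple of
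\[
(1+\A r)^{-1/2}\Big(1-\frac r{1+\A r}\Big)-\frac\A{(1+\A)^{3/2}}.
\]
The first term decreases strictly while it is positive, and it stays nonpositive afterwards. Since $F(1)=0$, the sign property follows.
\end{proof}

We next describe the process after the change. In this description $\omega,a_i,b_i$ are the coordinates of $\T_1$, padded with zeros. Let $\bar p=\max(p,q)$, $a=(a_i)_{i\le\bar p}$, and let $|\cdot|$ be the $\ell^1$ norm. For $t>k$, define $Y_t\in\mathbb R^{\bar p}$ by
\[
Y_{t,i}=\omega1\{i=1\}+\sum_{j\ge1}(a_{i+j-1}X_{t-j}^2+b_{i+j-1}\sigma_{t-j}^2).
\]
Then $Y_t$ is $\F_{t-1}$-measurable, $Y_{t,1}=\sigma_t^2$, and
\begin{equation}\label{state}
Y_{t+1}=\omega e_1+aX_t^2+\mathsf BY_t=\omega e_1+M_tY_t,\qquad M_t=\ep_t^2ae_1'+\mathsf B,
\end{equation}
where $(\mathsf By)_i=b_iy_1+y_{i+1}$ and $y_{\bar p+1}=0$. The top Lyapunov exponent of $\{M_t\}$ is $\gamma_1$.

Choose $C_0$ with $a_{i+1}\le C_0a_i$ and $b_{i+1}\le C_0b_i$ for all $i$. The cone $\mathcal C=\{y\ge0:y\ne0,\ y_{i+1}\le C_0y_i\text{ for all }i\}$ contains every $Y_t$ and is preserved by $M_t$. Hence, for $t>k$,
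\begin{equation}\label{comp}
\sigma_t^2\le|Y_t|\le C\sigma_t^2,\qquad b_1\sigma_t^2\le\sigma_{t+1}^2\le C(1+\ep_t^2)\sigma_t^2.
\end{equation}
The next lemma gives a substitute for $\log\sigma_t^2$. The device is the one used by Benoist and Quint (2016) for invertible matrices.

\begin{lemma}\label{Lu}
A product of $\bar p$ of the matrices $M_t$ has positive entries a.s. There is a continuous function $u$ on $[0,\infty)^{\bar p}\setminus\{0\}$, strictly increasing in each coordinate, such that
\[
u(ry)=u(y)+\log r\quad(r>0),\qquad\big|u(y)-\log|y|\big|\le C,\qquad Eu(M_ty)=u(y)+\gamma_1 .
\]
\end{lemma}

\begin{proof}
We have $M_t'x=(\sum_i(a_i\ep_t^2+b_i)x_i,x_1,\dots,x_{\bar p-1})'$. With $\Omega_t=C(\ep_t^2+\ep_t^{-2})$, it follows that
\[
|x|/\Omega_t\le(M_t'x)_1\le|M_t'x|\le\Omega_t|x|,\qquad x\ge0.
\]
The Feller chain $x\mapsto M_t'x/|M_t'x|$ on the unit simplex has an invariant law $\mu$. After $\bar p$ steps every coordinate has been a first coordinate, so all coordinates are at least $(\Omega_1\cdots\Omega_{\bar p})^{-2}$. This proves the first claim and shows that $\int\log\min_ix_i\,\mu(dx)>-\infty$.

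Set $u(y)=\int\log(x'y)\,\mu(dx)$. All properties except the last are now immediate. By invariance, $Eu(M_ty)-u(y)=\int E\log|M_t'x|\,\mu(dx)$, which does not depend on $y$. Iterating from $y=(1,\dots,1)'$ identifies this constant as $\lim j^{-1}E\log|M_j\cdots M_1y|=\gamma_1$.
\end{proof}

Write $u_t=u(Y_t)=\log\sigma_t^2+O(1)$, which is bounded below. Put
\[
\xi_t=u(M_tY_t)-u_t,\quad\eta_t=u_{t+1}-u(M_tY_t),\quad N_j=\sum_{t=k+1}^j\xi_t,\quad L_j=\sum_{t=k+1}^j\eta_t,
\]
so that $u_{j+1}=u_{k+1}+N_j+L_j$. By Lemma \ref{Lu} and \eqref{comp},
\[
\log\ep_t^2-C\le\xi_t\le\log(1+\ep_t^2)+C,\qquad0<\eta_t\le\log\{1+\omega/(a_1X_t^2)\}.
\]
Therefore
\begin{equation}\label{incr}
E[\xi_t|\F_{t-1}]=\gamma_1,\qquad P(\xi_t\ge1|\F_{t-1})\ge c,\qquad E[\eta_t+\eta_t^2|\F_{t-1}]\le C\sigma_t^{-1/2}.
\end{equation}
The inequality $e^{-x}\le1-x+x^2e^{|x|}/2$ gives $E[e^{-\delta\xi_t}|\F_{t-1}]\le e^{C_1\delta^2-\delta\gamma_1}$ for $0<\delta\le1/4$, with $C_1$ free of $\delta$. Let $\zeta_t=1+X_t^2$. Since $\eta_t>0$, $\zeta_t\ge\sigma_t^2\ep_t^2$ and $\sigma_{i+1}^2\ge c\zeta_i$, iteration yields, for $k\le i<t$,
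\begin{equation}\label{neg}
E[\zeta_t^{-\delta}|\F_i]\le Ce^{(C_1\delta^2-\delta\gamma_1)(t-i)}\sigma_{i+1}^{-2\delta}
\le Ce^{(C_1\delta^2-\delta\gamma_1)(t-i)}\zeta_i^{-\delta}.
\end{equation}

\begin{lemma}\label{Locc}
Let $\gamma_1=0$ and $N_n^*=\max_{k\le j\le n}(-N_j)$. Then $E|L_n-N_n^*|=O(\log n)$. Moreover, for $0<\delta\le1/4$,
\[
\sum_{t=k+1}^nE(\sigma_t^{-2\delta}+\zeta_t^{-\delta})=O(\sqrt n).
\]
\end{lemma}

\begin{proof}
Since $L_j$ increases and $u_{j+1}\ge-C$, we have $L_n\ge N_n^*-u_{k+1}-C$. For the upper bound, let $j$ be the last time in $(k,n]$ with $\sigma_j^2\le n^4$, and let $j=k$ if there is none. By \eqref{comp},
\[
L_n\le N_n^*+C+4\log n+\max_{t\le n}\log(1+\ep_t^2)+\sum_{t=k+1}^n\eta_t1\{\sigma_t^2>n^4\}.
\]
The last sum has bounded mean by \eqref{incr}, so the first claim follows. Doob's inequality then gives $E|u_{n+1}|=O(\sqrt n)$.

The function $V(x)=\log(1+e^{\delta x})$ is increasing and convex, and $V''(x)\ge ce^{-\delta x}$ for $x\ge-C$. By \eqref{incr},
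\[
E[V(u_{t+1})|\F_{t-1}]-V(u_t)\ge c\{V(u_t+1)-V(u_t)-V'(u_t)\}\ge ce^{-\delta u_t}.
\]
Summing gives $\sum E\sigma_t^{-2\delta}\le CEV(u_{n+1})=O(\sqrt n)$. Finally, $E\zeta_t^{-\delta}\le CE\sigma_t^{-2\delta}$.
\end{proof}

We turn to the fitted variance. Let
\[
v_t(\T)=c_0(\T)+\sum_{j\ge1}c_j(\T)X_{t-j}^2,\qquad c_0=\frac\omega{\mathcal B_\T(1)},\qquad\sum_{j\ge1}c_jz^j=\frac{\mathcal A_\T(z)}{\mathcal B_\T(z)}.
\]
Define $l_t$ and $\psi_t$ with $v_t$ in place of $\tilde v_t$. For $t\le k$ we have $\sigma_t^2=v_t(\T_0)$. For $t>k$ the difference $\sigma_t^2-v_t(\T_1)$ solves a stable homogeneous recursion, so
\begin{equation}\label{forget}
\sum_{t>k}|\sigma_t^2-v_t(\T_1)|=O_P(1).
\end{equation}

Uniformly in $\T$, $v_t\ge c\zeta_{t-1}$ and $c_j\le C\rho^j$ for some $\rho<1$. For $j\ge1$, $c_j$ is a polynomial in $\T$ of degree at most $j$ with nonnegative coefficients. Hence $\|\pa_\T^ic_j\|\le Cj^ic_j$ for $i=1,2$. The weights $\pi_{t,j}=c_jX_{t-j}^2/v_t$ have sum at most one, and thus
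\[
\pi_{t,j}\le\pi_{t,j}^\delta\le C\rho^{j\delta}(\zeta_{t-j}/\zeta_{t-1})^\delta,\qquad0<\delta\le1.
\]
Set
\[
U_{t,m}=\sum_{j>m}j^2\rho^{j\delta}(\zeta_{t-j}/\zeta_{t-1})^\delta,\qquad U_t=U_{t,0}\ge\rho^\delta.
\]
By the Cauchy--Schwarz inequality, $\|\pa_\T v_t/v_t\|^2+\|\pa_\T^2v_t/v_t\|\le CU_t$. Consequently,
\begin{equation}\label{env}
R_t:=\sup_\T\big(\|\psi_t\|+\|\psi_t\|^2+\|\pa_\T\psi_t\|\big)\le CU_t\sup_\T(|G_1|+|G_2|)(X_t,v_t(\T)).
\end{equation}

\begin{lemma}\label{Lmom}
For all sufficiently small $\delta>0$, $\sup_{n,t}EU_t^3<\infty$. If $\gamma_1=0$, then also
\[
\sum_{t=k+1}^nE[\zeta_{t-1}^{-\delta}U_{t,m}]\le\varepsilon_m\sqrt n,
\]
where the finite constants $\varepsilon_m$, $m\ge0$, tend to zero.
\end{lemma}

\begin{proof}
Suppose $\gamma_1<0$, and let $X_t^*=\sigma_t^*\ep_t$ be the stationary solution with parameter $\T_1$. Subtracting the two recursions \eqref{state} gives, for small $\delta$,
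\begin{equation}\label{couple}
E|\sigma_t^2-\sigma_t^{*2}|^\delta+E|X_t^2-X_t^{*2}|^\delta\le Ce^{-c(t-k)}.
\end{equation}
Thus $E\zeta_t^{3\delta}$ is bounded for small $\delta$, and Minkowski's inequality applies. The same argument covers $H_0$.

Suppose $\gamma_1\ge0$, and take $\delta\le1/12$ so small that $\rho e^{4C_1\delta}<1$ and $E\zeta_0^{3\delta}<\infty$. Then
\[
E(\zeta_{t-j}/\zeta_{t-1})^{3\delta}\le Ce^{9C_1\delta^2j},
\]
by \eqref{neg} if $t-j\ge k$, and by $\zeta_{t-1}\ge1$ otherwise. Minkowski's inequality again gives the first claim. If $\gamma_1=0$, the same two cases and Lemma \ref{Locc} give
\[
\sum_{t=k+1}^nE[\zeta_{t-j}^\delta\zeta_{t-1}^{-2\delta}]\le Cj+Ce^{4C_1\delta^2j}\sqrt n.
\]
Multiply by $j^2\rho^{j\delta}$ and sum over $j>m$.
\end{proof}

We fix such a $\delta$, with $\delta\le\A/2$ in the DP case. The difference $\tilde v_t-v_t$ does not involve $X_1,X_2,\dots$. Together with its gradient, it is bounded uniformly in $\T$ by $\Xi e^{-ct}$ for a finite $\F_0$-measurable variable $\Xi$. When $G_1$ and $G_2$ are bounded, the mean value theorem and Lemma \ref{Lmom} therefore give
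\begin{equation}\label{init}
\sum_{t=1}^n\sup_\T\big(|\tilde l_t-l_t|+\|\tilde\psi_t-\psi_t\|+\|\tilde\psi_t\tilde\psi_t'-\psi_t\psi_t'\|\big)
\le C(1+\Xi)^2\sum_{t=1}^ne^{-ct}U_t=O_P(1).
\end{equation}

Let $S_j=\sum_{t=1}^j\psi_t(\T_0)$, $K=E[\psi_0(\T_0)\psi_0(\T_0)']$ and $J=E[\pa_\T\psi_0(\T_0)]$. By Lemma \ref{Lloss}, $\{\psi_t(\T_0)\}_{t\le k}$ is a stationary ergodic martingale difference sequence. The matrices $K$ and $J$ are expectations of $\pa_\T\log v_0\,\pa_{\T'}\log v_0$ with positive weights, so they are positive definite.

\begin{lemma}\label{Lexp}
Assume {\bf B} and $\sum_{t=k+1}^nR_t=O_P(\sqrt n)$. Then $\hat\T_n-\T_0=O_P(n^{-1/2})$ and
\[
\max_{j\le n}\Big\|\hat V_n^{-1/2}\hat S_j-(kK)^{-1/2}\Big(S_j-\frac{j\wedge k}kS_n\Big)\Big\|\stackrel P\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
The functions $l_t(\T)-l_t(\T_0)$, $\psi_t\psi_t'$ and $\pa_\T\psi_t$ are continuous in $\T$ and dominated by $CU_t$. By the ergodic theorem, their averages over $t\le k$ converge uniformly. The first limit is $Ed_\phi(f_{\sigma_0^2},f_{v_0(\T)})$, which is positive unless $\T=\T_0$. The terms with $t>k$ add only $O_P(\sqrt n)$ to each of the three sums.

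In view of \eqref{init}, we get $\hat\T_n\to\T_0$ in probability and $\hat V_n=kK+o_P(n)$. Moreover, uniformly in $j\le n$,
\[
\hat S_j=S_j+\{(j\wedge k)J+o_P(n)\}(\hat\T_n-\T_0)+O_P(1).
\]
Now $\max_j\|S_j\|=O_P(\sqrt n)$, and $\hat S_n=0$ with probability tending to one. Hence $kJ(\hat\T_n-\T_0)=-S_n+o_P(\sqrt n)$. Substitution completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}.}
Let $z_t=\sup_\T X_t^2/v_t(\T)$ and $t>k+8$. If $q=0$, then $z_t\le C\ep_t^2$. If $q\ge1$, then $c_1,\dots,c_8$ are bounded away from zero, and \eqref{comp} gives
\[
z_t\le C\ep_t^2\prod_{j=1}^8(1+\ep_{t-j}^2)\Big/\sum_{j=1}^8\ep_{t-j}^2 .
\]
In both cases $Ez_t^3\le C$.

By \eqref{neg} with a small exponent and Markov's inequality, there is $c>0$ such that
\[
P\{\log\zeta_{t-1}\le c(t-k)\}\le Ce^{-c(t-k)}.
\]
Lemma \ref{Lloss}, \eqref{env}, Lemma \ref{Lmom} and H\"older's inequality now give
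\[
ER_t\le C\|U_t\|_{L^3}\|1+z_t\|_{L^3}\Big\|\frac1{1+\log\zeta_{t-1}}\Big\|_{L^3}\le\frac C{t-k}.
\]
The first eight terms have bounded means. Thus $\sum_{t=k+1}^nR_t=O_P(\log n)$, and so $\max_{k\le j\le n}\|S_j-S_k\|=O_P(\log n)$. By Lemma \ref{Lexp},
\[
T_n=\max_{j\le k}\big\|(kK)^{-1/2}(S_j-\tfrac jkS_k)\big\|^2+o_P(1).
\]
The same lemma, with no observations after $k$, gives this expansion for $T_k$. The martingale functional central limit theorem finishes the proof.\hfill$\Box$

\medskip
Theorem \ref{T2} needs three more lemmas. The first gives the limit of $L_n$, and the second shows that other sums concentrated at low volatility are asymptotically multiples of $L_n$. The recurrence of critical affine recursions goes back to Babillot et al. (1997); see Brofferio et al. (2021) for nonnegative matrices. We prove directly the form that we need.

\begin{lemma}\label{Lclt}
Let $\gamma_1=0$. On $0\le s\le1-\tau$, the process
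\[
n^{-1/2}\sum_{t=k+1}^{k+[ns]}\big(\xi_t,(\ep_t^2-1)/2\big)
\]
converges weakly to a Brownian motion $(W_1,W_2)$ with variances $\varsigma^2>0$ and $1/2$ and covariance $\kappa>0$ per unit time. The convergence is joint with that of $(kK)^{-1/2}S_{[ks]}$, $0\le s\le1$, to an independent standard Brownian motion. Jointly with these, $L_n/\sqrt n\stackrel d\to\sup_{s\le1-\tau}\{-W_1(s)\}$.
\end{lemma}

\begin{proof}
Let $\bar Y_t=Y_t/|Y_t|$, which lies in the compact set $\bar{\mathcal C}=\{y\in\mathcal C:|y|=1\}$. The conditional covariance matrix of the $t$th summand is a continuous function of $\bar Y_t$. Its entries are positive, because $\xi_t$ increases strictly with $\ep_t^2$.

Let $\mathsf Q$ be the transition operator of $y\mapsto M_ty/|M_ty|$ on $\bar{\mathcal C}$. Products of $\bar p$ matrices are positive, so they strictly contract Hilbert's projective metric by Birkhoff's theorem. The diameter of the image of $\bar{\mathcal C}$ after $j$ steps therefore tends to zero a.s. Hence, for continuous $f$, $\mathsf Q^jf$ converges uniformly to a constant $\pi(f)\ge\min f$.

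Next, $\bar Y_{t+1}$ differs from $M_tY_t/|M_tY_t|$ by at most $2\omega/\sigma_{t+1}^2$. By Lemma \ref{Locc} and the martingale law of large numbers, the average of $(f-\mathsf Qf)(\bar Y_t)$ over $k<t\le n$ tends to zero in probability. Apply this to $f,\mathsf Qf,\dots,\mathsf Q^{j-1}f$, add, and let $j\to\infty$. The average of $f(\bar Y_t)$ then tends to $\pi(f)$.

Thus the conditional covariances converge, and the summands have bounded fourth moments. The martingale functional central limit theorem applies to the array that also contains $\psi_t(\T_0)1\{t\le k\}$. The two parts occupy disjoint time intervals, so their limits are independent. The last claim follows from Lemma \ref{Locc}.
\end{proof}

\begin{lemma}\label{Lratio}
Let $\gamma_1=0$. The chain $\{Y_t\}$ on $\{y\in\mathcal C:y_1\ge\omega\}$ is Harris recurrent. Let $\nu$ be its invariant measure, and put $g(y)=E[\eta_t|Y_t=y]$. Suppose that $f_t=f(Y_t,\ep_t,\dots,\ep_{t+m})$ satisfies $E[|f_t|+f_t^2\,|\,Y_t=y]\le Cy_1^{-\delta}$, and put $\bar f(y)=E[f_t|Y_t=y]$. Then $\bar f$ and $g$ are $\nu$-integrable, and
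\[
\max_{k<j\le n}\Big|\sum_{t=k+1}^jf_t-\frac{\nu(\bar f)}{\nu(g)}L_j\Big|=o_P(\sqrt n).
\]
\end{lemma}

\begin{proof}
We first show that compact sets are small. The matrix $\mathsf B$ has spectral radius below one, and $e_1'\mathsf B^{j-1}a=c_j(\T_1)$. The matrix $\mathsf R=(a,\mathsf Ba,\dots,\mathsf B^{\bar p-1}a)$ is invertible. Otherwise $\{c_j\}_{j\ge1}$ would satisfy a linear recursion of order below $\bar p$. Then $\mathcal A_{\T_1}/\mathcal B_{\T_1}$ would be a ratio of polynomials of degree below $\bar p$, contrary to {\bf A3}.

Let $Y_t=y$ range over a compact set, and put $x_i=X_{t+j-1-i}^2$ and $y^*=(I-\mathsf B)^{-1}\omega e_1$. By \eqref{state},
\[
Y_{t+j}=y^*+\mathsf R\{(x_0,\dots,x_{\bar p-1})'+e\},\qquad
\mathsf Re=\mathsf B^j(y-y^*)+\sum_{i=\bar p}^{j-1}\mathsf B^iax_i .
\]
Choose $j$ large and $\varepsilon$ small, so that $|e|<1$ whenever $x_{\bar p},\dots,x_{j-1}\in[\varepsilon,2\varepsilon]$. The joint density of the $x_i$ is bounded below on $[1,4]^{\bar p}\times[\varepsilon,2\varepsilon]^{j-\bar p}$, uniformly in $y$. So the law of $Y_{t+j}$ dominates a fixed multiple of Lebesgue measure on $y^*+\mathsf R(2,3)^{\bar p}$. Hence the chain is irreducible and compact sets are small.

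For a smooth increasing concave function $\chi$, \eqref{incr} gives
\[
E[\chi(u_{t+1})|\F_{t-1}]-\chi(u_t)\le Ce^{-u_t/4}\chi'(u_t)+c\{\chi(u_t+1)-\chi(u_t)-\chi'(u_t)\}.
\]
For $\chi(x)=\sqrt{x+C}$, the right side is negative outside a compact set. An irreducible chain is Harris recurrent if a nonnegative function with small sublevel sets has nonpositive drift outside a small set (Meyn and Tweedie, 2009, Theorem 9.1.8). This proves recurrence.

For the bounded function $\chi(x)=C-e^{-\delta x}$, the right side is at most $-ce^{-\delta u_t}$ outside a large compact set $\mathsf C$. By optional stopping, the expected sum of $e^{-\delta u_t}$ over an excursion from $\mathsf C$ is bounded uniformly in the starting point. The measure $\nu$ is finite on $\mathsf C$ and equals the expected occupation measure of an excursion started from $\nu|_{\mathsf C}$ (ibid., Chapter 10). Therefore $\int y_1^{-\delta}\nu(dy)<\infty$, which gives the integrability claims. Also $\nu(g)>0$, since $g>0$.

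For a Harris recurrent chain, the ratio of two integrable additive functionals converges a.s., from every starting point, to the ratio of their integrals (ibid., Theorem 17.3.2). Since $\sum_{t=k+1}^ng(Y_t)=O_P(\sqrt n)$ by Lemma \ref{Locc}, the assertion holds with $\bar f(Y_t)$ and $g(Y_t)$ in place of $f_t$ and $\eta_t$.

Finally, along each residue class modulo $m+1$, the variables $f_t-\bar f(Y_t)$ are martingale differences with total variance $O(\sqrt n)$. Their partial sums are uniformly $O_P(n^{1/4})$ by Doob's inequality. The same holds for $\eta_t-g(Y_t)$.
\end{proof}

The third lemma holds for any sign of $\gamma_1$. Put $r_t=\sigma_t^2/v_t(\T_0)$.

\begin{lemma}\label{Lsep}
(i) Suppose that $c_j(\T_0)\ne c_j(\T_1)$ for some $j\ge1$, and let $\underline r>0$. There are $c>0$ and a bounded set $\mathcal E\subset\mathbb R^j$ of positive measure such that, for $t>k$,
\[
r_t\ge\underline r\ \text{ and }\ (\ep_t,\dots,\ep_{t+j-1})\in\mathcal E\quad\Longrightarrow\quad|\log r_{t+j}|\ge c.
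\]
(ii) For every $\T_1\ne\T_0$ there is $c>0$ such that, with probability tending to one, $|\log r_t|\ge c$ for at least $cn$ indices $t\in(k,n]$.
\end{lemma}

\begin{proof}
(i) The recursion for the coefficients gives $c_{i+1}\le Cc_i$. From this and \eqref{state},
\[
\sigma_{t+j}^2=\sum_{i=1}^jc_i(\T_1)X_{t+j-i}^2+O(\sigma_t^2),\qquad
v_{t+j}(\T_0)=\sum_{i=1}^jc_i(\T_0)X_{t+j-i}^2+O(v_t(\T_0)),
\]
with nonrandom constants. Let $\mathcal E$ be given by $1/\varepsilon\le\ep_t^2\le2/\varepsilon$ and $\ep_{t+i}^2\le\varepsilon$ for $0<i<j$. On this event, if $r_t\ge\underline r$, \eqref{comp} shows that $\sigma_t^2$, $v_t(\T_0)$ and $X_{t+1}^2,\dots,X_{t+j-1}^2$ are all at most $C\varepsilon X_t^2$. Hence $r_{t+j}=c_j(\T_1)/c_j(\T_0)+O(\varepsilon)$, where both coefficients are positive. Take $\varepsilon$ small.

(ii) In the situation of (i), take $\underline r=1/2$ and divide $(k,n]$ into blocks of $j+1$ indices. By the law of large numbers, $\mathcal E$ occurs in a positive fraction of the blocks. In each such block, the first or the last index has the required property.

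If all $c_j$ with $j\ge1$ agree, then only $\omega$ changes, by {\bf A3}. In that case $\gamma_1<0$, and $|\sigma_t^2-v_t(\T_0)|$ is at least the size of the change in $\omega$. By \eqref{couple} and the ergodic theorem, $\sigma_t^2$ is below a fixed constant for a positive fraction of the indices.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}.}
Let $M_t^{(r)}=r\ep_t^2ae_1'+\mathsf B$, which preserves $\mathcal C$ for $r>0$. The function $Eu(M_t^{(r)}y)-u(y)$ is continuous on $\bar{\mathcal C}$, strictly increasing in $r$, and zero at $r=1$. For $r\ne1$ it is thus bounded away from zero, with the sign of $r-1$. Iteration gives the claim about $\gamma(\T_{1,n}(h))$.

(i) First let $h=0$. Lemma \ref{Lloss} and \eqref{env} give $R_t\le C\zeta_{t-1}^{-\delta}U_t$. By Lemma \ref{Lmom}, Lemma \ref{Lexp} applies.

For $m\ge1$, let $v_t^{(m)}=c_0+\sum_{j=1}^mc_jX_{t-j}^2$, and let $\psi_t^{(m)}$ be the corresponding gradient of the loss. Everything is evaluated at $\T_0$. Put $\bar\pi=\sum_{j>m}\pi_{t,j}=1-v_t^{(m)}/v_t$. Then $\|\pa_\T v_t^{(m)}/v_t^{(m)}\|\le Cm$ and
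\begin{gather*}
\frac{\pa_\T v_t}{v_t}-\frac{\pa_\T v_t^{(m)}}{v_t^{(m)}}
=\frac{\pa_\T(v_t-v_t^{(m)})}{v_t}-\bar\pi\,\frac{\pa_\T v_t^{(m)}}{v_t^{(m)}},\\
|G_1(X_t,v_t)-G_1(X_t,v_t^{(m)})|\le C\zeta_{t-1}^{-\delta}\min\{1,-\log(1-\bar\pi)\}\le C\zeta_{t-1}^{-\delta}\bar\pi .
\end{gather*}
Hence $\|\psi_t-\psi_t^{(m)}\|\le C\zeta_{t-1}^{-\delta}U_{t,m}$, and Lemma \ref{Lmom} gives
\begin{equation}\label{trunc}
\sum_{t=k+1}^nE\|\psi_t-\psi_t^{(m)}\|\le C\varepsilon_m\sqrt n.
\end{equation}

The vector $\psi_{t+m}^{(m)}$ is a function of $(Y_t,\ep_t,\dots,\ep_{t+m})$ with norm at most $Cm\zeta_{t+m-1}^{-\delta}$. By \eqref{neg}, Lemma \ref{Lratio} applies to its coordinates. So there is a nonrandom $\Delta_m$ with
\[
\max_{k<j\le n}\Big\|\sum_{t=k+1}^j\psi_t^{(m)}-L_jK^{1/2}\Delta_m\Big\|=o_P(\sqrt n).
\]
The weak limit of $L_n/\sqrt n$ is a.s. positive. Thus \eqref{trunc} and Markov's inequality give $\|\Delta_m-\Delta_{m'}\|\le C(\varepsilon_m+\varepsilon_{m'})$. Let $\Delta=\lim\Delta_m$. Using \eqref{trunc} again,
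\begin{equation}\label{drift}
\max_{k\le j\le n}\|S_j-S_k-L_jK^{1/2}\Delta\|=o_P(\sqrt n).
\end{equation}

Insert \eqref{drift} into Lemma \ref{Lexp}. For $j\ge k$, the norm of $\hat V_n^{-1/2}\hat S_j$ is $k^{-1/2}(L_n-L_j)\|\Delta\|+o_P(1)$, and the leading term is largest at $j=k$. Therefore
\[
T_n^\A=\max_{j\le k}\Big\|(kK)^{-1/2}\Big(S_j-\frac jkS_k\Big)-\frac jk\frac{L_n}{\sqrt k}\Delta\Big\|^2+o_P(1).
\]
Lemma \ref{Lclt} proves (i) for $h=0$.

Given the same observations, the conditional variance under $\T_{1,n}(h)$ is $(1+h/\sqrt n)\sigma_t^2+e_t$, where $\sum_{t>k}|e_t|=O_P(n^{-1/2})$ as in \eqref{forget}. The log likelihood ratio with respect to $h=0$ is thus
\[
\frac h{2\sqrt n}\sum_{t=k+1}^n(\ep_t^2-1)-\frac{h^2(1-\tau)}4+o_P(1).
\]
By Lemma \ref{Lclt} and Le Cam's third lemma, the limit law is tilted by $\exp\{hW_2(1-\tau)-h^2(1-\tau)/4\}$. This adds the drift $h\kappa t$ to $W_1(t)$ and leaves $B_D^o$ unchanged and independent. So (i) holds for all $h$.

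(ii) For $y\in\mathbb R^D$, let $Z_y=\sup_s\|B_D^o(s)-sy\|\ge\|y\|$. Its distribution function is positive and log-concave on $(\|y\|,\infty)$, and hence continuous there. Since $\Lambda_h$ has a positive density on $(0,\infty)$, the limit in (i) has no atom at $x_\lambda$. Thus the power converges to $\Pi(h)=E\beta(\Lambda_h\Delta)$, where $\beta(y)=P(Z_y^2>x_\lambda)$.

By Anderson's inequality, $\beta$ is nondecreasing along rays. It is continuous at $0$ with $\beta(0)=\lambda$, it is below one for $\|y\|^2<x_\lambda$, and it equals one for $\|y\|^2>x_\lambda$. Finally, $\Lambda_h$ decreases from $\infty$ to $0$ as $h$ increases. This proves (ii).

(iii) If the $b_j$ agree, then the $a_i$ differ because $\gamma(\T_0)\ne\gamma_1$. So Lemma \ref{Lsep}(i) applies. Induction on $t$ shows that $1/C\le r_t\le C$. Since $v_t$ is linear in $(\omega,a_1,\dots,a_p)$,
\[
(\T_0-\T_1)'\pa_\T v_t(\T_0)=v_t(\T_0)-v_t(\T_1).
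\]
Use \eqref{forget} and subtract a martingale whose variance is $O(\sqrt n)$ by Lemma \ref{Locc}. Lemma \ref{Lloss} then gives
\[
(\T_0-\T_1)'(S_n-S_k)=\sum_{t=k+1}^nv_t(\T_0)^{-\A/2}F(r_t)(1-r_t)+o_P(\sqrt n).
\]
All terms of the sum are nonnegative. Take a compact set $\mathsf C$ with $\nu(\mathsf C)>0$. By Lemma \ref{Lsep}(i) and \eqref{comp}, the term with index $t+j$ is at least $c1\{Y_t\in\mathsf C,\ (\ep_t,\dots,\ep_{t+j-1})\in\mathcal E\}$. By Lemma \ref{Lratio}, the sum is at least $cL_n+o_P(\sqrt n)$. Comparison with \eqref{drift} gives $(\T_0-\T_1)'K^{1/2}\Delta>0$.\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T3}.}
We use $T_n\ge\max(\|\hat S_k\|^2,\|\hat S_n\|^2)/\operatorname{tr}\hat V_n$.

(i) Let $\bar l_i(\T)$ be the mean of $l_t(\T)$ under the stationary law with parameter $\T_i$. By \eqref{couple}, $v_t$ and $\pa_\T v_t$ approach their stationary counterparts in probability as $t-k\to\infty$, uniformly in $\T$. Lemma \ref{Lmom} supplies uniform integrability. So the averages of $l_t$ and $\psi_t$ over the two segments converge uniformly in probability to $\bar l_i$ and $\pa_\T\bar l_i$, $i=0,1$.

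It follows that $\hat\T_n$ approaches the compact set $\Theta^*$ of minimizers of $\tau\bar l_0+(1-\tau)\bar l_1$. Since $\operatorname{tr}\hat V_n=O_P(n)$, it suffices to show that $\pa_\T\bar l_0$ and $\pa_\T\bar l_1$ have no common zero in $\Theta^*$.

If $q=0$, put $r=v_t(\T_i)/v_t(\T)$. Then
\begin{equation}\label{mono}
(\T-\T_i)'\pa_\T\bar l_i(\T)=E_{\T_i}[v_t(\T)^{-\A/2}F(r)(1-r)]>0\qquad(\T\ne\T_i),
\end{equation}
so there is no common zero at all.

For general $q$, note that $\gamma$ is upper semicontinuous, being an infimum of continuous functions. So $\gamma(\bar\T)<0$ for some $\bar\T$ exceeding $\T_0$ in every coordinate. The stationary solution of \eqref{state} is a series whose terms are continuous and nondecreasing in the true parameter. The solution at $\bar\T$ therefore provides an integrable bound for $U_t\le\sum_jj^2\rho^{j\delta}\zeta_{t-j}^\delta$, for small $\delta$. By dominated convergence, $\bar l_1\to\bar l_0$ uniformly with two derivatives as $\T_1\to\T_0$.

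Take a closed ball around $\T_0$ on which $\pa_\T^2\bar l_0$ is positive definite. For $\T_1$ near $\T_0$, the ball contains $\Theta^*$ and $\T_1$, and $\bar l_1$ is strictly convex on it too. The only critical points of $\bar l_0$ and $\bar l_1$ in the ball are then $\T_0$ and $\T_1$, respectively, and these differ.

(ii) Here the initial values affect only $p$ terms. The quantities $\sigma_t^2/v_t$ and $\pa_\T v_t/v_t$ are bounded, so $R_t\le C(1+\ep_t^4)$ and $\operatorname{tr}\hat V_n=O_P(n)$. Formula \eqref{mono} holds for $i=0$ with $\A=0$ and $F(r)=(1-r)/2$. Hence, outside any ball around $\T_0$, $\|\sum_{t\le k}\psi_t(\T)\|\ge cn$ uniformly with probability tending to one. Inside a sufficiently small ball, Lemma \ref{Lsep}(ii) gives
\[
(\T_0-\T_1)'\sum_{t=k+1}^n\psi_t(\T)\ge\frac12\sum_{t=k+1}^n(1-r_t)^2-Cn\|\T-\T_0\|-o_P(n)\ge cn
\]
with probability tending to one. In both cases $\max(\|\hat S_k\|,\|\hat S_n\|)\ge cn$.\hfill$\Box$

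\medskip
\noindent{\bf Proof of Theorem \ref{T4}.}
All notation now refers to $l^\circ$. We have $G_1=\frac12(1-z)(ze^{-z})^{\A/2}$, and $l^\circ,G_1,G_2$ are bounded. So $R_t\le CU_t$, and \eqref{init} holds. With $r=\sigma^2/v$, Gaussian integration gives
\[
El^\circ(\sigma\ep_t,v)=-\A^{-1}E|\ep_t|^\A\,r^{\A/2}(1+\A r)^{-(1+\A)/2}.
\]
Let $\Phi(r)$ be this quantity minus its value at $r=1$. It decreases strictly on $(0,1]$ and increases strictly on $[1,\infty)$. At $r=1$, we find $EG_1=0$, $EG_2=I_\A/4$ and $EG_1^2=I_{2\A}/4$. Hence $K=(I_{2\A}/I_\A)J$.

Assume $H_0$. For a block $\mathcal I$ of the form $[1,j]$ or $[j+1,n]$, put
\[
S_{\mathcal I}=\sum_{t\in\mathcal I}\psi_t(\T_0),\qquad
Z_{\mathcal I}=\max_{\T\in\Theta}\sum_{t\in\mathcal I}\{\tilde l_t(\T_0)-\tilde l_t(\T)\}.
\]
Fix a small $\varepsilon>0$. Apply the uniform ergodic theorem forward from time $1$ and backward from time $n$, and use \eqref{init}. There are a ball around $\T_0$ and an integer $m_0$, both free of $n$, with the following property. With probability at least $1-\varepsilon$, for all blocks with $|\mathcal I|\ge m_0$, the ball contains the maximizer and the point $\T_0-J^{-1}S_{\mathcal I}/|\mathcal I|$, and the block average of $\pa_\T\psi_t$ is within $\varepsilon$ of $J$ on the ball.

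Let $\Xi_n=O_P(1)$ be the left side of \eqref{init}. On the above event, for $\T_0+x$ in the ball,
\begin{align*}
\Big|\sum_{t\in\mathcal I}\{\tilde l_t(\T_0+x)-\tilde l_t(\T_0)\}-x'S_{\mathcal I}-\tfrac12|\mathcal I|x'Jx\Big|
&\le\varepsilon|\mathcal I|\|x\|^2+\Xi_n\|x\|\\
&\le2\varepsilon|\mathcal I|\|x\|^2+\Xi_n^2/(\varepsilon|\mathcal I|).
\end{align*}
Minimizing over $x$ gives
\[
\big||\mathcal I|Z_{\mathcal I}-\tfrac12S_{\mathcal I}'J^{-1}S_{\mathcal I}\big|\le C\varepsilon\|S_{\mathcal I}\|^2+\Xi_n^2/\varepsilon .
\]
For blocks shorter than $m_0$, the left side is $O_P(1)$. Since $\max_{\mathcal I}\|S_{\mathcal I}\|^2=O_P(n)$ and $\varepsilon$ is arbitrary, the left side is $o_P(n)$ uniformly over all blocks.

Now $Q_{1,n}-Q_{1,j}-Q_{j+1,n}=Z_{[1,j]}+Z_{[j+1,n]}-Z_{[1,n]}$. Completing the square gives, uniformly in $j$,
\[
\frac{j(n-j)}{n^2}(Q_{1,n}-Q_{1,j}-Q_{j+1,n})
=\frac1{2n}\Big(S_j-\frac jnS_n\Big)'J^{-1}\Big(S_j-\frac jnS_n\Big)+o_P(1).
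\]
As $(I_\A/I_{2\A})J^{-1}=K^{-1}$, the null limit follows from the martingale functional central limit theorem.

Assume $H_1$. By \eqref{forget} and \eqref{init}, $Q_{1,n}-Q_{1,k}-Q_{k+1,n}$ is at least
\[
\min_{\T\in\Theta}\Big[\sum_{t=1}^k\{l_t(\T)-l_t(\T_0)\}+\sum_{t=k+1}^n\{l_t(\T)-l^\circ(X_t,\sigma_t^2)\}\Big]-O_P(1).
\]
The first sum divided by $n$ converges uniformly to $\tau E\Phi(\sigma_0^2/v_0(\T))$. This limit is continuous, and it is positive except at $\T_0$.

The terms of the second sum are bounded, have conditional means $\Phi(\sigma_t^2/v_t(\T))$, and have $\F_{t-1}$-measurable Lipschitz constants $CU_t$ in $\T$. By Lemma \ref{Lmom}, $\sum U_t=O_P(n)$. A finite net and the martingale law of large numbers show that the second sum equals
\[
\sum_{t=k+1}^n\Phi(\sigma_t^2/v_t(\T))+o_P(n)
\]
uniformly in $\T$. The leading sum is nonnegative. By Lemma \ref{Lsep}(ii), it is also at least $cn-C\|\T-\T_0\|\sum U_t$ with probability tending to one.

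Given $\varepsilon>0$, we can therefore choose a ball around $\T_0$ on which the second sum exceeds $cn/2$ with probability at least $1-\varepsilon$ for large $n$. Outside the ball, the first sum exceeds a positive multiple of $n$. Both sums are at least $-o_P(n)$ everywhere. Thus $Q_{1,n}-Q_{1,k}-Q_{k+1,n}\to\infty$ in probability, and so does $T_n^\circ$.\hfill$\Box$

\bigskip
\noindent{\bf References}
\begin{description}
\item Babillot, M., Bougerol, P. and Elie, L. (1997). The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case. {\it Annals of Probability} {\bf 25}, 478--493.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika} {\bf 85}, 549--559.
\item Benoist, Y. and Quint, J.-F. (2016). Central limit theorem for linear groups. {\it Annals of Probability} {\bf 44}, 1308--1340.
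\item Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. {\it Bernoulli} {\bf 9}, 201--227.
\item Berkes, I., Horv\'ath, L. and Kokoszka, P. (2004). Testing for parameter constancy in GARCH$(p,q)$ models. {\it Statistics \& Probability Letters} {\bf 70}, 263--273.
\item Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. {\it Journal of Econometrics} {\bf 52}, 115--127.
\item Brofferio, S., Peign\'e, M. and Pham, T. D. C. (2021). On the affine recursion on $\mathbb R_+^d$ in the critical case. {\it ALEA} {\bf 18}, 1007--1028.
\item Cs\"org\H o, M. and Horv\'ath, L. (1997). {\it Limit Theorems in Change-Point Analysis}. Wiley.
\item Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. {\it Bernoulli} {\bf 10}, 605--637.
\item Francq, C. and Zako\"ian, J.-M. (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. {\it Econometrica} {\bf 80}, 821--861.
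\item Horv\'ath, L. and Parzen, E. (1994). Limit theorems for Fisher-score change processes. {\it IMS Lecture Notes--Monograph Series} {\bf 23}, 157--169.
\item Horv\'ath, L., Trapani, L. and Wang, S. (2024). Sequential monitoring for explosive volatility regimes. arXiv:2404.17885.
\item Horv\'ath, L. and Wang, S. (2025). Detecting changes in GARCH(1,1) processes without assuming stationarity. {\it Econometric Theory}.
\item Jana, S. and Basu, A. (2019). A characterization of all single-integral, non-kernel divergence estimators. {\it IEEE Transactions on Information Theory} {\bf 65}, 7976--7984.
\item Jensen, S. T. and Rahbek, A. (2004). Asymptotic normality of the QMLE estimator of ARCH in the nonstationary case. {\it Econometrica} {\bf 72}, 641--646.
\item Kang, J. and Song, J. (2020). A robust approach for testing parameter change in Poisson autoregressive models. {\it Journal of the Korean Statistical Society} {\bf 49}. arXiv:1908.11466.
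\item Lee, S. and Song, J. (2009). Minimum density power divergence estimator for GARCH models. {\it TEST} {\bf 18}, 316--341.
\item Meyn, S. and Tweedie, R. L. (2009). {\it Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.
\item Muler, N. and Yohai, V. J. (2008). Robust estimates for GARCH models. {\it Journal of Statistical Planning and Inference} {\bf 138}, 2918--2940.
\item Richter, S., Wang, W. and Wu, W. B. (2023). Testing for parameter change epochs in GARCH time series. {\it Econometrics Journal} {\bf 26}, 467--491.
\item Song, J. (2021). Sequential change point test in the presence of outliers: the density power divergence based approach. {\it Electronic Journal of Statistics} {\bf 15}. arXiv:2008.02365.
\item Song, J. (2025). Robust tests for parameter change in conditionally heteroscedastic time series models. arXiv:2512.12946.
\item Song, J. and Kang, J. (2021). Test for parameter change in the presence of outliers: the density power divergence-based approach. {\it Journal of Statistical Computation and Simulation} {\bf 91}. arXiv:1907.00004.
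\item Vogelsang, T. J. (1999). Sources of nonmonotonic power when testing for a shift in mean of a dynamic time series. {\it Journal of Econometrics} {\bf 88}, 283--299.
\end{description}

\end{document}
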